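# Accurate Variance Estimates Cost Coverage at the Boundary: Lower Bounds for Linear Smoothers

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chen & Qin (2002) found that the normal confidence interval based on the local linear smoother has coverage error of order $n^{-2/3}$ in the interior of the support and $n^{-1/2}$ at the boundary. We bound from below the worst-case coverage error of normal intervals centred at any smoother that is linear in the responses, at every nominal level but one. If the conditional variance $V(x)$ is known and plugged in, neither order can be improved. If $V(x)$ is estimated by a quadratic function of the responses, estimation error and coverage error obey a sharp trade-off at the boundary. For twice differentiable $V$, an estimator with the optimal rate $n^{-2/5}$ forces a coverage error of order at least $n^{-2/5}$ there. In the interior the same accuracy permits $O(n^{-4/5})$, provided the regression function has four derivatives. The lower bounds hold even when the regression function is zero. A version of the trade-off holds for all confidence sets that stay close, with high probability, to an interval with known variance.

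*Key words:* boundary effect, coverage probability, linear smoother, minimax lower bound, non-parametric regression, variance function

## 1. Introduction

The mean squared error of a local polynomial smoother has the same order at the edge of the design as in the middle (Fan & Gijbels, 1996). Chen & Qin (2002) asked whether this is also true of coverage error, which had been studied for other smoothers by Hall (1992) and Neumann (1997). They standardized the local linear estimator of a regression function $m(x)$ by its asymptotic variance, which is proportional to the conditional variance $V(x)$. The best orders of coverage error were $n^{-2/3}$ in the interior and $n^{-1/2}$ at the boundary, even with the true $V(x)$. Standard errors of this kind are also used in regression discontinuity designs, where the point of interest is always a boundary point (Imbens & Lemieux, 2008).

Two remedies are known: empirical likelihood (Chen & Qin, 2000) and the fixed-$n$, or sandwich, standard error (Calonico *et al.*, 2018). The work closest to ours is Calonico *et al.* (2022), who attribute the effect found by Chen & Qin to the choice of standardization. Following the minimax approach of Hall & Jing (1995), they obtain the best worst-case coverage error within a class of local polynomial intervals with fixed-$n$ standard errors. They assume a joint density and more than eight moments, and the differences between boundary and interior that remain in their rates come from smoothing bias. These results leave open whether a better smoother, or a better estimator of $V(x)$, could remove the effect as well.

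We answer this for all smoothers whose weights depend only on the design, with the nominal level $2\Phi(\sqrt3)-1\approx0.917$ excepted. When the true $V(x)$ is plugged in, the two orders of Chen & Qin are minimax. Suppose instead that $V$ has $s\ge2$ derivatives and that $V(x)$ is estimated by a quadratic function of the responses with root mean squared error at most $\delta$. For $\delta$ between constant multiples of $n^{-s/(2s+1)}$ and $n^{-1/3}$, the smallest worst-case coverage error at an end point has exact order
$$(n\delta)^{-1}+(n\delta^2)^{-s}.$$
Thus the better the estimator of $V(x)$, the worse the attainable coverage. The order $n^{-2/3}$ of the fixed-$n$ local linear interval lies at one end of this curve, and it requires an error of order $n^{-1/3}$ in $V(x)$ however large $s$ is. The matching upper bounds need only four moments and allow discrete responses.

Section 2 describes the intervals. Section 3 states the bounds, including an extension to other confidence sets, and section 4 contains the proofs.

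## 2. Confidence intervals

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed, with
$$Y_i=m(X_i)+\epsilon_i,\qquad E(\epsilon_i\mid X_i)=0,\qquad E(\epsilon_i^2\mid X_i)=V(X_i),$$
where $X_i$ has density $f$ on $[0,1]$. The point $x\in[0,1/2]$ may depend on $n$. Fix integers $p,s\ge2$ and a number $B\ge10$, and let $\mathcal F$ be the class of distributions for which

(i) $B^{-1}\le f\le B$ and $|f'|\le B$;

(ii) $|m^{(j)}|\le B$ for $1\le j\le p$, $|V^{(j)}|\le B$ for $0\le j\le s$, and $V\ge B^{-1}$;

(iii) $E(\epsilon_i^4\mid X_i)\le B$.

Most of the lower bounds use only a small subclass $\mathcal F_0$. In it $f\equiv1$, $m\equiv0$, $V$ is infinitely differentiable, and $\epsilon_i/V^{1/2}(X_i)$ is independent of $X_i$ and is normal or an equal mixture of two centred normal laws. These bounds therefore owe nothing to smoothing bias, discreteness or heavy tails.

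Let $\alpha\in(0,1)$ be the nominal coverage and $z=\Phi^{-1}\{(1+\alpha)/2\}$. The coverage error of a confidence set $I$ over a class $\mathcal G$ is
$$\mathrm{CE}(I,\mathcal G)=\sup_{P\in\mathcal G}|P\{m(x)\in I\}-\alpha|.$$

Fix a compact interval $J\subset(0,\infty)$ with $z$ in its interior. We call $I$ a *plug-in interval* if, on an event $\Omega$ that is determined by the design and has probability at least $1-n^{-1}$,
$$I=\sum_{i=1}^nw_iY_i\ \pm\ q\,\|w\|\,\hat V_+^{1/2}.\tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm and $\hat V_+=\max(\hat V,0)$. The vector $w\ne0$ and the critical value $q\in J$ are arbitrary functions of the design, and in the lower bounds they may also depend on $f$. Off $\Omega$ the interval is unrestricted.

The estimator $\hat V$ is *quadratic* if
$$\hat V=b_0+b^TY+Y^TQY,\qquad Y=(Y_1,\ldots,Y_n)^T,$$
where $b_0$, $b$ and the symmetric matrix $Q$ are functions of the design. It has *accuracy $\delta$ on $\mathcal G$* if
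$$E[\{\hat V/V(x)-1\}^21_\Omega]\le\delta^2\quad\text{for all }P\in\mathcal G.$$

The centre in (1) may be a kernel, local polynomial, spline or series estimator, with or without bias correction, provided its tuning does not use the responses. Linear smooths of squared residuals or squared differences are quadratic (Fan & Yao, 1998; Brown & Levine, 2007). So is the sandwich estimator $\sum w_i^2\hat\epsilon_i^2/\|w\|^2$, where $\hat\epsilon_i$ are residuals from a linear fit. The intervals of Chen & Qin (2002) also have the form (1). For them $q$ absorbs the ratio of the asymptotic design factor to $\|w\|$, and Bernstein's inequality gives $P(q\in J)\ge1-n^{-1}$ for large $n$ when $h\to0$ and $nh/\log n\to\infty$.

The upper bounds come from the following construction. It uses the kernel $K(t)=(1-|t|)_+$, two bandwidths $g$ and $h$, and an integer $\nu$ with $2\le\nu\le p$. Let $w$ be the weights at $x$ of the local polynomial smoother of degree $\nu-1$ and bandwidth $h$, computed from the first $\lfloor n/2\rfloor$ observations. Order the other observations by their design points and group them into disjoint consecutive pairs. For the $j$th pair let $T_j$ be the midpoint of the design points and $R_j$ half the squared difference of the responses. Let $\tilde V(\cdot)$ be the local polynomial smoother of degree $s-1$ and bandwidth $g$ fitted to the $(T_j,R_j)$, and put
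$$\hat V=\sum_iw_i^2\tilde V(X_i)/\|w\|^2.\tag{2}$$
This estimator is quadratic. Let $\Omega$ be the event that every interval $L\subset[0,1]$ of length $|L|\ge n^{-4/5}$ contains between $n|L|/(12B)$ and $2Bn|L|$ design points from each half of the sample. We write $I_{h,g}$ for (1) with these choices and $q=z$, and $I_h^0$ for the same interval with $V(x)$ in place of $\hat V$.

## 3. Coverage accuracy

The positive constants $a$, $A$, $c$ and $C$, and the meaning of "$n$ large", depend only on $\alpha,p,s,B$ and $J$. The values of $c$ and $C$ may change from line to line. Theorems 1 and 2 assume $\sqrt3\notin J$, which can be arranged whenever $z\ne\sqrt3$.

**Theorem 1**
*Suppose $\sqrt3\notin J$, and let*
$$r_n(x)=n^{-2/3}+(n^{1/2}+nx)^{-1}.$$
*For $n$ large and all $x\in[0,1/2]$, every plug-in interval with $\hat V=V(x)$ has $\mathrm{CE}(I,\mathcal F_0)\ge c\,r_n(x)$. With $\nu=2$ and a suitable $h$, $\mathrm{CE}(I_h^0,\mathcal F)\le C\,r_n(x)$.*

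So no choice of kernel, degree or linear bias correction improves on $n^{-1/2}$ at an end point or on $n^{-2/3}$ in the interior. The change from one order to the other takes place over $n^{-1/2}\le x\le n^{-1/3}$.

The reason is that the variance of a linear smoother is proportional to an average of $V$ with weights $w_i^2$. Negative values of $w_i$ can cancel the slope of $m$, but their squares cannot cancel the slope of $V$ when all the data lie on one side of $x$. The weights must therefore stay close to $x$. Few observations then contribute, and the kurtosis of the errors spoils the normal approximation. The kurtosis term vanishes at $q=\sqrt3$, which is why that value is excluded.

For an estimated variance we consider the range
$$\delta\ge An^{-s/(2s+1)},\qquad x+\delta\le a\,(n\delta^2)^{-1}.\tag{3}$$
The first condition says that $\delta$ is at least a multiple of the minimax rate for $V(x)$ (see Shen *et al.*, 2020). The second places $x$ in a boundary layer of width proportional to $(n\delta^2)^{-1}$. At $x=0$ it reduces to $\delta\le(a/n)^{1/3}$.

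**Theorem 2**
*Suppose $\sqrt3\notin J$, and let*
$$\rho_n(x,\delta)=\{n(x+\delta)\}^{-1}+(n\delta^2)^{-s}.$$
*There are $a\le1\le A$ such that the following hold under (3) for $n$ large.*

(a) *Every plug-in interval with a quadratic $\hat V$ of accuracy $\delta$ on $\mathcal F_0$ has $\mathrm{CE}(I,\mathcal F_0)\ge c\,\rho_n(x,\delta)$.*

(b) *With $\nu=2$ and suitable $g$ and $h$, the estimator (2) has accuracy $\delta$ on $\mathcal F$, and $\mathrm{CE}(I_{h,g},\mathcal F)\le C\{\rho_n(x,\delta)+n^{-2/3}\}$. The term $n^{-2/3}$ can be dropped if $s=2$ or $x\le n^{-1/3}$.*

The second term of $\rho_n$ reflects the bias that an estimator with so little noise must have. In the interior a smoother with a wide window can have a variance that shares this bias, so that the two cancel. At the boundary the slope of $V$ rules out a wide window.

**Corollary 1**
*Suppose $\sqrt3\notin J$. Consider plug-in intervals with quadratic $\hat V$, with accuracy and coverage error both taken over $\mathcal F$.*

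(a) *At $x=0$, for any $p$ and $s$, a coverage error $O(n^{-2/3})$ is attainable with accuracy $O(n^{-1/3})$ and is unattainable with accuracy $o(n^{-1/3})$.*

(b) *Let $s=2$ and $p\ge4$, and require accuracy $A'n^{-2/5}$ for a sufficiently large constant $A'$. The smallest coverage error has exact order $n^{-2/5}$ if $x=o(n^{-1/5})$, and is $O(n^{-4/5})$ if $x\ge n^{-1/5}$.*

In (b) the problem of estimating $V(x)$ has the same rate at both places, yet the coverage error in the interior is at most of the order of the square of that at the boundary. Part (b) also shows that putting a rate-optimal quadratic estimator of $V(x)$ into the interval of Chen & Qin gives a worst-case boundary error of larger order than $n^{-1/2}$.

One might hope to escape through a robust variance estimator, a bootstrap critical value or an Edgeworth correction. The next theorem puts no restriction on how the set is computed. Write
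$$I^\circ(t)=\sum w_iY_i\pm t\,\|w\|\,V^{1/2}(x).$$
Call a confidence set $I$ *$\delta$-close* if there are functions $w\ne0$ and $q\in J$ of the design such that
$$P\{I^\circ(q-\delta)\subset I\subset I^\circ(q+\delta)\}\ge1-\delta^2\tag{4}$$
for all $P\in\mathcal F_0$ with normal errors.

**Theorem 3**
*For any $\alpha$ and $J$ there are $a\le1\le A$ such that, under (3) and for $n$ large, every $\delta$-close confidence set satisfies*
$$\mathrm{CE}(I,\mathcal F_0)\ge c\,(n\delta^2)^{-s}\qquad\text{and}\qquad\mathrm{CE}(I,\mathcal F)\ge c\,\rho_n(x,\delta).$$

These results are no objection to the sandwich interval, which avoids the bounds because it does not aim at $V(x)$. They show that a departure of this kind is necessary for linear smoothers. Weights chosen from the responses are covered only when (4) holds.

All the upper bounds above follow from one result. Put $\zeta=h$ if $x<h$, and $\zeta=h^2+h(nh)^{-1/2}$ if $x\ge h$.

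**Proposition 1**
*For $n$ large, $x\in[0,1/2]$ and $g,h\in[n^{-1/2},1/2]$, both $I_{h,g}$ and $I_h^0$ are plug-in intervals, and*
$$\mathrm{CE}(I_{h,g},\mathcal F)\le C\{nh^{2\nu+1}+(nh)^{-1}+g^s\},$$
$$\mathrm{CE}(I_h^0,\mathcal F)\le C\{nh^{2\nu+1}+(nh)^{-1}+\zeta\}.$$
*The estimator (2) has accuracy $C[\{n\max(g,h)\}^{-1/2}+g^s+\zeta]$ on $\mathcal F$.*

## 4. Proofs

Put $u=w/\|w\|$, let $G$ be the $\chi_1^2$ distribution function, and write $E_\Omega(\cdot)=E(\cdot\,1_\Omega)$. In all the lower bounds $f\equiv1$ and $m\equiv0$, so the law of the design is fixed. With $S=u^TY$, the interval (1) covers $m(x)$ exactly when $S^2\le q^2\hat V$, apart from the null event $S=0$.

Let $\gamma(t)=G(q^2/t)$. With $\phi$ the standard normal density,
$$\gamma'(t)=-qt^{-3/2}\phi(qt^{-1/2}),\qquad\gamma''(t)=\tfrac12qt^{-5/2}(3-q^2/t)\phi(qt^{-1/2}).\tag{5}$$
In particular $c\le-\gamma'\le C$ on $[1/2,3/2]$.

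Let $P_0,P_1,P_2\in\mathcal F_0$ have normal errors and variance functions $V_0\equiv1$ and $V_j(t)=1+(t-x)^j/2$ for $j=1,2$. All three have $V(x)=1$. Put $\sigma_j^2=\sum u_i^2V_j(X_i)$. Three lemmas prepare for theorems 1 and 2.

**Lemma 1**
*Fix a design in $\Omega$. Let $\hat V$ be quadratic and $Y\sim N(0,D)$, where $D$ is diagonal with entries in $[1/2,3/2]$. Put*
$$\sigma^2=u^TDu,\quad U_1=b_0+\mathrm{tr}(QD)-1,\quad U_2=u^TDQDu,\quad\Delta^2=E(\hat V-1)^2.$$
*Then $|U_1|+|U_2|\le C\Delta$ and*
$$P(S^2\le q^2\hat V)=\gamma(\sigma^2)+\gamma_1(\sigma^2)U_1+\gamma_2(\sigma^2)U_2+O(\Delta^2).\tag{6}$$
*The functions $\gamma_1,\gamma_2$ depend only on $q$ and are uniformly bounded and Lipschitz on $[1/2,3/2]$. The constant in the remainder depends only on $J$.*

*Proof of lemma 1.* Let $Z=S/\sigma$ and $y=q^2/\sigma^2$. Then $Y=ZDu/\sigma+Y^*$, with $Y^*$ independent of $Z$. Hence
$$\hat V-1=\beta(Z^2-1)+LZ+R,$$
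where $\beta=U_2/\sigma^2$ and $L,R$ are functions of $Y^*$. The three terms are orthogonal, so $\Delta^2=2\beta^2+EL^2+ER^2$. Also $ER=U_1$, and the first assertion follows.

Given $Y^*$, the required probability is
$$\Psi(\beta,L,R)=P_Z[Z^2\le y\{1+\beta(Z^2-1)+LZ+R\}].$$
For $(\beta,L,R)$ near the origin the event is an interval in $Z$ whose ends are simple roots close to $\pm y^{1/2}$. So $\Psi$ has bounded second derivatives in a fixed neighbourhood of the origin, uniformly in $y$. It is even in $L$, and $\Psi(\beta,0,R)=G\{y(1-\beta+R)/(1-y\beta)\}$ there. Therefore
$$\Psi=G(y)+yG'(y)\{R+(y-1)\beta\}+O(\beta^2+L^2+R^2).$$
This remains true outside the neighbourhood because $0\le\Psi\le1$. Taking expectations gives (6). ∎

Let $\Delta_0$ be the value of $\Delta$ when $D$ is the identity, and let $\|\cdot\|_F$ be the Frobenius norm. Since $\Delta^2=U_1^2+b^TDb+2\|D^{1/2}QD^{1/2}\|_F^2$, we have
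$$\|Q\|_F\le\Delta_0,\qquad|U_2|\le C\Delta_0,\qquad\Delta^2\le U_1^2+C\Delta_0^2.\tag{7}$$

**Lemma 2**
*Suppose $r>0$ and $|E_\Omega\gamma(\sigma_j^2)-\alpha|\le r$ for $j=0,1,2$. Then, with $\ell=C\min(x+r,r^{1/2})$,*
$$E_\Omega\sum u_i^2\,1(|X_i-x|>\ell)\le1/4.\tag{8}$$

*Proof of lemma 2.* Let $\mu=\sum u_i^2X_i$, which is non-negative. Since $\sigma_1^2=1+\mu/2-x/2$, the bounds on $\gamma'$ give
$$\gamma(1)-\gamma(\sigma_1^2)\ge c\mu-Cx,\qquad\gamma(1)-\gamma(\sigma_2^2)\ge c\sum u_i^2(X_i-x)^2.$$
Applying $E_\Omega$ to either left side gives at most $2r$. Using $|X_i-x|\le X_i+x$ in the first case and the Cauchy–Schwarz inequality in the second, we obtain
$$E_\Omega\sum u_i^2|X_i-x|\le C\min(x+r,r^{1/2}).$$
Markov's inequality completes the proof. ∎

**Lemma 3**
*Suppose $\sqrt3\notin J$ and $n\ge4$. Let $I$ be a plug-in interval whose $\hat V$ is quadratic and has accuracy $\delta\in[0,1]$ on $\{P_0,P_1,P_2\}$. Let $e-n^{-1}$ bound its coverage error over the members of $\mathcal F_0$ with $V(x)=1$. Then (8) holds with $\ell=C\min\{x+\delta+e,(\delta+e)^{1/2}\}$, and*
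$$(e+\delta^2)\,\ell\ge c/n.\tag{9}$$

*Proof of lemma 3.* By lemma 1, the coverage under $P_j$ is $E_\Omega\gamma(\sigma_j^2)+O(\delta+n^{-1})$. So lemma 2 applies with $r=C(\delta+e)$, which gives (8).

By (5), we can fix $\tau\in(0,1/2]$ and a sign $\iota$ such that $\iota\gamma''(t)\ge c$ whenever $|t-1|\le\tau$ and $q\in J$. Let $P_3\in\mathcal F_0$ have errors $(1+\tau\eta_i)^{1/2}Z_i$, where the $\eta_i$ are symmetric random signs and the $Z_i$ are standard normal, all independent. Its variance function is identically 1.

Fix a design in $\Omega$ and put $\lambda=\sum u_i^4$. Given $\eta$, apply (6) with $D=\mathrm{diag}(1+\tau\eta_i)$, and then average over $\eta$. We compare each term with its value under $P_0$.

First, $\sigma^2-1=\tau\sum u_i^2\eta_i$ has mean zero and variance $\tau^2\lambda$. Taylor's theorem gives
$$\iota\{E_\eta\gamma(\sigma^2)-\gamma(1)\}\ge c\lambda.$$
Next, $U_1$ differs from its value under $P_0$ by $\tau\sum Q_{ii}\eta_i$. By (7), $E_\eta(U_1^2+U_2^2+\Delta^2)\le C\Delta_0^2$. So replacing $\gamma_k(\sigma^2)$ by $\gamma_k(1)$ for $k=1,2$ changes the average of (6) by $O(\lambda^{1/2}\Delta_0)$. Finally, $E_\eta U_1$ equals the value of $U_1$ under $P_0$, while $E_\eta U_2$ differs from the value of $U_2$ under $P_0$ by $\tau^2\sum u_i^2Q_{ii}=O(\lambda^{1/2}\Delta_0)$.

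Writing $X$ for the design, we conclude that
$$\iota\{P_3(0\in I\mid X)-P_0(0\in I\mid X)\}\ge c\lambda-C\lambda^{1/2}\Delta_0-C\Delta_0^2\ge\tfrac12c\lambda-C\Delta_0^2.$$
Applying $E_\Omega$ to the left side gives at most $2e$. Hence $E_\Omega\lambda\le C(e+\delta^2)$.

Let $n_\ell$ be the number of design points within $\ell$ of $x$. By (8) and the Cauchy–Schwarz inequality,
$$\tfrac14\le\Big\{E_\Omega\sum u_i^21(|X_i-x|\le\ell)\Big\}^2\le E(n_\ell)\,E_\Omega\lambda\le2n\ell\,E_\Omega\lambda.$$
This proves (9). ∎

*Proof of theorem 1.* When $V(x)=1$ the interval uses the quadratic estimator $\hat V\equiv1$. Lemma 3 with $\delta=0$ and $e=\mathrm{CE}(I,\mathcal F_0)+n^{-1}$ gives $e^{3/2}\ge c/n$ and $e(x+e)\ge c/n$. Hence $e\ge c\,r_n(x)$. The lower bound follows because $r_n(x)\ge n^{-2/3}$.

For the upper bound take $h=n^{-1/2}$ if $x<n^{-1/2}$, and $h=\min(x,n^{-1/3})$ otherwise. In both cases $nh^5+\zeta\le C(nh)^{-1}$ and $(nh)^{-1}\le2r_n(x)$. Now apply proposition 1. ∎

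*Proof of theorem 2.* Put $d=x+\delta$. Condition (3) implies
$$\rho_n\le2\delta,\qquad\delta^2\le a/(nd),\qquad\delta\le n^{-1/3},\qquad d\le(n\delta^2)^{-1}\le n^{-1/(2s+1)}.\tag{10}$$

(a) Let $e=\mathrm{CE}(I,\mathcal F_0)+n^{-1}$. By (10), $n^{-1}=o(\rho_n)$ uniformly, so it is enough to prove $e\ge c\rho_n$. This is immediate if $e>\delta$, and we assume $e\le\delta$. Lemma 3 then gives (8) with $\ell=C_1d$, and $e+\delta^2\ge c/(nd)$. Neither constant depends on $a$. For $a$ small, (10) yields
$$e\ge c/(nd)\qquad\text{and}\qquad e\ge\delta^2.\tag{11}$$

For the second term of $\rho_n$ we adapt the bias–variance argument of Low (1995) and Derumigny & Schmidt-Hieber (2023) to coverage probabilities. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For a constant $\kappa\le1$ to be chosen, put
$$g_0=\kappa/(n\delta^2),\qquad v=c_1g_0^s,\qquad\psi(t)=v\chi\{(t-x)/g_0\}.\tag{12}$$
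Here $c_1\le1/2$ is so small that the model $P_\psi$ with normal errors and $V=1-\psi$ belongs to $\mathcal F_0$. By (10), $4ng_0v^2\le1$ and $ng_0\ge\kappa n^{2/3}$. If $a\le\kappa/C_1$, then $g_0\ge\ell$.

Let $\Omega'$ be the part of $\Omega$ on which at most $8ng_0$ design points lie within $2g_0$ of $x$. Chernoff's bound gives $P(\Omega')\ge1-2/n$ for $n$ large. By (8), $E_{\Omega'}\sum u_i^2\psi(X_i)\ge v/2$.

On $\Omega'$ we compare (6) under $P_\psi$ and $P_0$. The quantity $\sigma^2$ decreases by $\sum u_i^2\psi(X_i)\le v$. By (7), $U_2$ changes by $O(v\Delta_0)$, and $U_1$ changes by
$$\Big|\sum Q_{ii}\psi(X_i)\Big|\le v(8ng_0)^{1/2}\Delta_0\le2\Delta_0.$$
It follows also that $\Delta^2\le C\Delta_0^2$. Thus
$$P_\psi(0\in I\mid X)-P_0(0\in I\mid X)\ge c\sum u_i^2\psi(X_i)-Cv(ng_0)^{1/2}\Delta_0-C\Delta_0^2.$$
Since $(ng_0)^{1/2}\delta=\kappa^{1/2}$, integration over $\Omega'$ gives
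$$2e\ge(c/2-C\kappa^{1/2})v-C\delta^2,$$
with $c$ and $C$ free of $\kappa$. Choose $\kappa$ small and then $a\le\kappa/C_1$. With (11) this gives $e\ge c(n\delta^2)^{-s}$, and hence $e\ge c\rho_n$.

(b) For a large constant $M$ take $g=M/(n\delta^2)$. Take $h=\delta/M$ if $x<\delta$, and $h=\min(x,n^{-1/3})$ otherwise. Both bandwidths lie in $[n^{-1/2},1/2]$ for $n$ large. In the first case $\zeta\le2\delta/M$, and in the second $\zeta\le2n^{-2/3}=o(\delta)$. By proposition 1 and (3), the estimator (2) has accuracy
$$C\delta\{M^{-1/2}+M^sA^{-(2s+1)}+2M^{-1}+o(1)\}.$$
This is at most $\delta$ if first $M$ and then $A$ are chosen large.

Since $h\le n^{-1/3}$, the coverage error is at most $C\{(nh)^{-1}+g^s\}\le C(\rho_n+n^{-2/3})$. If $s=2$ then $(n\delta^2)^{-s}\ge n^{-2/3}$. If $x\le n^{-1/3}$ then $(nd)^{-1}\ge n^{-2/3}/2$. ∎

*Proof of corollary 1.* For attainability in (a), use proposition 1 with $\nu=2$ and $g=h=n^{-1/3}$. An accuracy $\delta=o(n^{-1/3})$ can be increased to satisfy (3) while remaining $o(n^{-1/3})$. Theorem 2 then gives a coverage error of at least $c/(n\delta)$, which is not $O(n^{-2/3})$.

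The boundary assertion in (b) is theorem 2 with $s=2$. For the interior assertion use proposition 1 with $\nu=4$, $h=n^{-1/5}$ and $g=n^{-1/2}$. ∎

In theorem 3 a change of measure takes the place of lemma 1. Now $\Omega$ is the whole sample space. Put
$$H=1(0\in I)-1(|S|\le q),\qquad\mathcal E=\{q-\delta\le|S|\le q+\delta\},$$
and let $\mathcal B$ be the event that one of the inclusions in (4) fails. When $V(x)=1$ we have $|H|\le1_{\mathcal E}+1_{\mathcal B}$.

**Lemma 4**
*Let $I$ be $\delta$-close, with $\delta\le\frac12\min J$. Let $\psi$ be measurable, with $0\le\psi\le v\le1/2$, and zero outside an interval of length $k/n$, where $k\ge1$ and $kv^2\le1$. If $P_\psi$ has normal errors and $V=1-\psi$, then for some constant $c_2>0$*
$$P_\psi(0\in I)-P_0(0\in I)\ge c_2E\sum u_i^2\psi(X_i)-C\delta k^{1/2}v.$$

*Proof of lemma 4.* Write $\psi_i=\psi(X_i)$ and $\sigma^2=1-\sum u_i^2\psi_i$, and let $\Lambda=dP_\psi/dP_0$ be the likelihood ratio of the sample. The left side equals
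$$E\{\gamma(\sigma^2)-\gamma(1)\}+E_0\{H(\Lambda-1)\}.$$
By (5) the first term is at least $c_2E\sum u_i^2\psi_i$. It remains to bound the second.

Given the design, $\Lambda^2dP_0$ is $M_X=\prod(1-\psi_i^2)^{-1/2}$ times the law of independent centred normal variables with variances $(1-\psi_i)/(1+\psi_i)$. Since $(1-t)^{-1/2}\le1+t$ for $0\le t\le1/4$,
$$E_0(\Lambda-1)^2=EM_X-1\le(1+kv^2/n)^n-1\le2kv^2.\tag{13}$$

Let $\pi(t)=2\int_{q-\delta}^{q+\delta}t^{-1/2}\phi(yt^{-1/2})\,dy$. This function and its first two derivatives are $O(\delta)$ on $[1/3,1]$. Put $\sigma_*^2=\sum u_i^2(1-\psi_i)/(1+\psi_i)$. Then $\sigma^2-1$ and $\sigma_*^2-1$ are $O(v)$, and $0\le\sigma_*^2-2\sigma^2+1\le2v^2$. Consequently
$$E_0\{(\Lambda-1)^21_{\mathcal E}\mid X\}=M_X\pi(\sigma_*^2)-2\pi(\sigma^2)+\pi(1)\le C\delta(M_X-1+v^2).$$
By (13), $E_0\{(\Lambda-1)^21_{\mathcal E}\}\le C\delta kv^2$. Also $P_0(\mathcal E)\le C\delta$ and $P_0(\mathcal B)\le\delta^2$. The Cauchy–Schwarz inequality, applied separately on $\mathcal E$ and on $\mathcal B$, gives $E_0|H(\Lambda-1)|\le C\delta k^{1/2}v$. ∎

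*Proof of theorem 3.* If $\mathrm{CE}(I,\mathcal F_0)>\delta$, both assertions follow from (10). Otherwise, since $E_j|H|\le C\delta$ for $j=0,1,2$, lemma 2 gives (8) with $\ell=C_1d$, where $d=x+\delta$ and $C_1\ge1$.

Apply lemma 4 to the function (12), with $k=4ng_0$ and $a\le\kappa/C_1$. Since $\delta k^{1/2}=2\kappa^{1/2}$,
$$2\,\mathrm{CE}(I,\mathcal F_0)\ge(3c_2/4-C\kappa^{1/2})v.$$
A small $\kappa$ gives the first assertion.

For the second it remains to show that $\mathrm{CE}(I,\mathcal F)\ge c/(nd)$. We hide some of the variance in rare large errors, a device that goes back to Bahadur & Savage (1956). Put
$$k=2n\ell,\qquad\kappa'=\min(1/2,c_2/4),\qquad v=\kappa'/k,\qquad\psi(t)=v\,1(|t-x|\le\ell).$$
By (10), $\delta^2k\le2C_1a$. So for $a$ small, lemma 4 and (8) give
$$P_\psi(0\in I)-P_0(0\in I)\ge c_2v/2.$$

The model $P_\psi$ is not in $\mathcal F$, because its variance function jumps. Obtain $P_4$ from it by adding, to each response with $|X_i-x|\le\ell$, an independent variable that equals $\pm v^{-1/2}$ with probability $v^2/2$ each and is zero otherwise. Under $P_4$ we have $m\equiv0$ and $V\equiv1$, and the conditional fourth moment is at most 4. Hence $P_4\in\mathcal F$.

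The probability that any response is altered is at most $kv^2\le c_2v/4$. Therefore
$$2\,\mathrm{CE}(I,\mathcal F)\ge P_4(0\in I)-P_0(0\in I)\ge c_2v/4\ge c/(nd).\qquad∎$$

*Proof of proposition 1.* Put $N=nh$ and $t_i=(X_i-x)/h$. All bounds are uniform over $\mathcal F$, and sums over $i$ run over the first half of the sample.

*Step 1: the weights.* Partition $[0,1]$ into equal cells of length between $n^{-4/5}/8$ and $n^{-4/5}/4$. By Chernoff's bound, outside an event of probability $Cn\exp(-cn^{1/5})$, each half of the sample puts between one half and twice the expected number of points in every cell. This implies $\Omega$, so $P(\Omega)\ge1-n^{-1}$. Fix a design in $\Omega$. The two points of each pair are at most $n^{-4/5}$ apart, and the $T_j$ satisfy the counting bounds of $\Omega$ with other constants.

Let $r(t)=(1,t,\ldots,t^{\nu-1})^T$ and $\Gamma=N^{-1}\sum K(t_i)r(t_i)r(t_i)^T$. A polynomial of degree less than $\nu$ with a unit coefficient vector has modulus at least $c$ on some subinterval of $[0,1/2]$ of length $c$. Hence the eigenvalues of $\Gamma$ lie in $[c,C]$. We have
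$$w_i=N^{-1}\omega(t_i),\qquad\omega(t)=K(t)\,r(0)^T\Gamma^{-1}r(t),$$
and $\omega$ is bounded and Lipschitz with constant $C$. At most $CN$ weights are non-zero, and they reproduce polynomials of degree less than $\nu$. It follows that
$$c\le N\|w\|^2\le C,\quad|u_i|\le CN^{-1/2},\quad\max_i|\omega(t_i)|\ge c,\quad\Big|\sum w_im(X_i)-m(x)\Big|\le Ch^\nu.\tag{14}$$
The same argument, applied on whichever side of $t$ has room, gives $\tilde V(t)=\sum_jl_j(t)R_j$ with $|l_j(t)|\le C(ng)^{-1}1(|T_j-t|\le g)$. These weights reproduce polynomials of degree less than $s$.

*Step 2: the variance estimator.* Put $\sigma^2=\sum u_i^2V(X_i)$. Given the design, the $R_j$ are independent, with bounded variances and means $V(T_j)+O(n^{-8/5})$. Write $\hat V=\sum L_jR_j$, where $L_j=\sum_iu_i^2l_j(X_i)$. Then $\sum|L_j|\le C$ and $|L_j|\le C(ng)^{-1}\min(1,g/h)$. Hence
$$|E(\hat V\mid X)-\sigma^2|\le C(g^s+n^{-1}),\qquad\mathrm{var}(\hat V\mid X)\le C\{n\max(g,h)\}^{-1}.\tag{15}$$

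We next show that
$$E_\Omega\{\sigma^2-V(x)\}^2\le C\zeta^2.\tag{16}$$
For $x<h$ this holds because $|\sigma^2-V(x)|\le Bh$. For $x\ge h$, put $\Gamma_*=N^{-1}\sum t_iK^2(t_i)r(t_i)r(t_i)^T$. Then
$$\sigma^2-V(x)=\frac{hV'(x)}{N\|w\|^2}\,r(0)^T\Gamma^{-1}\Gamma_*\Gamma^{-1}r(0)+O(h^2).$$
With $f_*=f(x)\lfloor n/2\rfloor/n$, the matrices $\Gamma$ and $\Gamma_*$ differ from $f_*\int Krr^T$ and $f_*\int tK^2rr^T$ by $O(h+N^{-1/2})$ in root mean square. At these limiting matrices the quadratic form vanishes, because $K$ is even. On $\Omega$ all the matrices and inverses involved are bounded, so the form is at most $C$ times the sum of the norms of the two differences. This proves (16). Together, (15) and (16) give the stated accuracy.

*Step 3: an Edgeworth expansion.* Let $T=\sum u_i\epsilon_i/\sigma$ and $\kappa_3=E(T^3\mid X)=O(N^{-1/2})$. We claim that on $\Omega$
$$\sup_y\big|P(T\le y\mid X)-\Phi(y)+\tfrac16\kappa_3(y^2-1)\phi(y)\big|\le C/N.\tag{17}$$
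That unequal weights can replace Cramér's condition is known; see Albers *et al.* (1976) and Klartag & Sodin (2012). Here we use the small weights near a zero of $\omega$.

Let $\varphi$ be the conditional characteristic function of $T$. By Esseen's smoothing inequality (Feller, 1971, section XVI.3), the left side of (17) is at most
$$C\int_{-N}^N\big|\varphi(\xi)-e^{-\xi^2/2}\{1+\kappa_3(\mathrm i\xi)^3/6\}\big|\,\frac{d\xi}{|\xi|}+\frac CN.\tag{18}$$
For $|\xi|\le c_3N^{1/2}$ with $c_3$ small, (iii) and (14) give
$$\log\varphi(\xi)=-\xi^2/2+\kappa_3(\mathrm i\xi)^3/6+O(\xi^4/N).$$
The sum of the last two terms is $O(|\xi|^3N^{-1/2})$ and has modulus at most $\xi^2/4$. The difference in (18) is therefore at most $CN^{-1}(\xi^4+\xi^6)e^{-\xi^2/4}$ on this range.

For $c_3N^{1/2}\le|\xi|\le N$, put $y_\xi=c_4N^{1/2}/|\xi|$ with $c_4$ small. By (14), $|\omega|$ falls from at least $c$ at some $t_i$ to 0 at $t=1$. By the Lipschitz property, $y_\xi/2\le|\omega|\le y_\xi$ on a subinterval of $[t_i,1]$ of length $cy_\xi$. On the original scale this interval lies in $[0,1]$ and has length at least $cN^{1/2}/n\ge cn^{-3/4}$. So it contains at least $cN^{1/2}$ design points from the first half of the sample.

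At each such point, $\theta_i=\xi u_i/\sigma$ has modulus between two fixed multiples of $c_4$. For $c_4$ small enough,
$$|E(e^{\mathrm i\theta_i\epsilon_i}\mid X)|\le1-\theta_i^2V(X_i)/2+C|\theta_i|^3\le1-c.$$
Thus $|\varphi(\xi)|\le\exp(-cN^{1/2})$ on this range, where the normal term is also exponentially small. So (18) is $O(N^{-1})$, which proves (17).

*Step 4: coverage.* Let $\bar b=\{\sum w_im(X_i)-m(x)\}/(\sigma\|w\|)$. By (14), $\bar b^2\le Cnh^{2\nu+1}$. The correction term in (17) is an even function of $y$. Hence, uniformly in $y\ge0$,
$$P(|T+\bar b|\le y\mid X)=G(y^2)+O(\bar b^2+|\kappa_3\bar b|+N^{-1})=G(y^2)+O(nh^{2\nu+1}+N^{-1}).$$
Given the design, $\hat V$ is independent of $T$, so we may substitute $y=z\hat V_+^{1/2}/\sigma$ and integrate. For all real $t$,
$$G(z^2t_+)=\alpha+z^2G'(z^2)(t-1)+O\{(t-1)^2\}.$$
With $t=\hat V/\sigma^2$, (15) gives the bound for $I_{h,g}$. With $t=V(x)/\sigma^2$, (16) gives the bound for $I_h^0$. In both cases the complement of $\Omega$ contributes at most $n^{-1}$. ∎

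## References

Albers, W., Bickel, P. J. & van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Ann. Statist.* **4**, 108–156.

Bahadur, R. R. & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**, 1115–1122.

Brown, L. D. & Levine, M. (2007). Variance estimation in nonparametric regression via the difference sequence method. *Ann. Statist.* **35**, 2219–2232.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* **113**, 767–779.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* **28**, 2998–3022. (Section 1 describes the May 2020 version of arXiv:1808.01398.)

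Chen, S. X. & Qin, Y. S. (2000). Empirical likelihood confidence intervals for local linear smoothers. *Biometrika* **87**, 946–953.

Chen, S. X. & Qin, Y. S. (2002). Confidence intervals based on local linear smoother. *Scand. J. Statist.* **29**, 89–99.

Derumigny, A. & Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**, 1510–1533.

Fan, J. & Gijbels, I. (1996). *Local polynomial modelling and its applications*. Chapman & Hall, London.

Fan, J. & Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika* **85**, 645–660.

Feller, W. (1971). *An introduction to probability theory and its applications*, vol. II, 2nd edn. Wiley, New York.

Hall, P. (1992). On bootstrap confidence intervals in nonparametric regression. *Ann. Statist.* **20**, 695–711.

Hall, P. & Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* **23**, 363–375.

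Imbens, G. W. & Lemieux, T. (2008). Regression discontinuity designs: a guide to practice. *J. Econometrics* **142**, 615–635.

Klartag, B. & Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* **56**, 403–419.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23**, 824–835.

Neumann, M. H. (1997). Pointwise confidence intervals in nonparametric regression with heteroscedastic error structure. *Statistics* **29**, 1–36.

Shen, Y., Gao, C., Witten, D. & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.
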